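# On the Worst-Case Leakage of Antipodal Compressed Sensing under Known-Plaintext Attacks: A Capacity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An antipodal (±1) random matrix can act as both the compressor and the key of a sensing system. We determine asymptotically how much its exact integer ciphertexts can reveal about a hidden plaintext, for the worst source and a computationally unbounded attacker. The matrix is truly random, of size $m\times n$ with $m\le n\le m^{O(1)}$. It encodes a fixed number $T$ of plaintexts, all but one of them known, with entries bounded by $L=m^{\lambda+o(1)}$ for a fixed $\lambda>0$.

The worst-case leakage to an eavesdropper is $2^{\Theta(\sqrt{\log m})}$ bits. A second-class receiver knows the matrix up to independent sign flips of fixed rate. If $2\lambda$ is not an integer, its worst-case leakage is $\lfloor 1+2\lambda\rfloor+o(1)$ times the capacity of the customary Gaussian model of matrix uncertainty. Thus a fixed number of known pairs does not raise the second-class capacity to first order, whereas the word length raises it in integer steps, starting at $L=m^{1/2+o(1)}$.

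## I. Introduction

Compressed Sensing (CS) acquires a signal through random linear measurements. When the encoding matrix is secret, the measurements also serve as a ciphertext. In two-class encryption [2], some receivers hold the true matrix, while others hold a copy with a fraction of wrong signs and are meant to obtain a degraded signal.

Cambareri, Mangia, Pareschi, Rovatti and Setti [1] studied Known-Plaintext Attacks (KPAs) on this scheme, mounted by an eavesdropper, Eve, or by a second-class receiver, Steve. For uniformly random plaintext coefficients they estimated how many matrix rows agree with a known pair, and found a very large number. Their experiments indicate that such candidates do not help to decode a second ciphertext produced by the same matrix. They also argued that Steve gains little over treating the wrong signs as Gaussian noise.

The question behind these findings is how much any attacker can learn about the hidden plaintext. A count of candidate rows does not answer it, because an attacker need not identify a row. A central limit theorem does not answer it either, because it ignores the low-order digits of an integer ciphertext, which the attacker sees.

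We answer the question in the worst case over all sources. In the regime of the abstract,

$$
\mathcal C_{\rm Eve}=2^{\Theta(\sqrt{\log m})},\qquad
\mathcal C_{\rm Steve}=\big(\lfloor 1+2\lambda\rfloor+o(1)\big)\,\mathcal G ,
$$

where $\mathcal G=\Theta(m)$ is the capacity of the Gaussian model. Eve's leakage is smaller than every power of $m$ and larger than every power of $\log m$. Our bounds for her also match, up to the constant in the exponent, when $T$ grows as a small power of $m$. For Steve, the Gaussian model gives the right capacity when $\lambda<1/2$ and underestimates it by an integer factor on each later step.

Section II defines the model and Section III states the results. Section IV describes the sources that attain them. All proofs are in the Appendices.

### A. Relation to Prior Work

CS is not perfectly secret [3]. A Gaussian matrix used once reveals only the plaintext energy [4]. For antipodal and related matrices, [2], [4], [5] study convergence to Gaussian ciphertexts and the distinguishability of plaintexts, using regularity assumptions, approximations or measurement noise. Gaussian treatments of matrix uncertainty appear in [6], [7]. We are not aware of earlier tight bounds for exact antipodal measurements of arbitrary integer sources.

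The closest result to our bound for Eve is the cover theorem of Diakonikolas, Kane and Stewart [8] for general sums of independent integer variables. For $T=1$ and polynomial $n,L$, it bounds the leakage by $O(L\log^2m)$. This is a power of $m$, and is vacuous for $L\ge m$. De, Long and Servedio [9] obtain a much better dependence on the size of the weights when there are few distinct weights. We allow arbitrarily many.

Several of our tools are borrowed.

- Dissociated sets are used as in the inverse Littlewood–Offord theorems of Tao and Vu [10]. A cost of one square root per dimension also appears in the theorem of Nguyen and Vu [11].
- Level sets of characteristic functions go back to Halász [12]. Our removal of exceptional coordinates is akin to code sparsification [13].
- Almost-periods are familiar from [14], and the tail argument of Lemma 2 is that of Hoffmann-Jørgensen [15].
- Gaussian sums and Gaussian rounding on lattices follow [16], [17].
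- The log-determinant bound is Telatar's argument [18], and identification by cumulants is standard in independent component analysis [19].

## II. Two-Class Encryption by Compressed Sensing

### A. The Encoding and Its Receivers

Let $A^{(0)}$ be uniform on $\{-1,1\}^{m\times n}$, with $m\le n$. The true encoding matrix $A^{(1)}$ is obtained by flipping each entry independently with probability $\eta\in(0,1/2)$. This is the independent-flip version of the scheme in [1], which fixes the total number of flips. Steve knows $A^{(0)}$, and Eve knows neither matrix.

The matrix encodes the $T\ge1$ columns of

$$X=[\,X'\mid x\,]\in\{-L,\dots,L\}^{n\times T}$$

as $Y=A^{(1)}X$. Both attackers see $Y$ and the $T-1$ known plaintexts $X'$. The last plaintext $x$ is hidden. One-time sensing is the case $T=1$, and the verification experiments of [1] have $T=2$.

### B. Signal Models and Assumptions

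A *source* is any law for $X$, independent of the matrices. Our upper bounds therefore cover plaintexts that are sparse in any basis, with any dependence between known and hidden plaintexts. Logarithms are binary and $|\cdot|$ is the Euclidean norm of a vector. All statements are for sufficiently large $m$.

**Definition 1 (Leakage capacities).** With maxima over all sources,

$$
\mathcal C_{\rm Eve}=\max I(x;Y\mid X'),\qquad
\mathcal C_{\rm Steve}=\max I(x;Y\mid X',A^{(0)}).
$$

Put $\rho=1-2\eta$. Given $x$ and $A^{(0)}$, the ciphertext of $x$ has mean $\rho A^{(0)}x$ and covariance $(1-\rho^2)|x|^2I$. The *Gaussian model* replaces its fluctuation by Gaussian noise. With inputs normalised to unit average energy, its capacity is

$$
\mathcal G=\mathcal G(m,n)=\tfrac12\,\mathbb E\log\det\Big(I+\frac{\mathsf{snr}}{n}A^{(0)}A^{(0)\top}\Big),
\qquad \mathsf{snr}=\frac{\rho^2}{1-\rho^2}.
\tag{1}
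$$

A randomly chosen eigenvalue of $A^{(0)}A^{(0)\top}/n$ has mean $1$ and second moment at most $2$. Hence $\mathcal G\le\frac m2\log(1+\mathsf{snr})$, and $\mathcal G=\Theta(m)$ for fixed $\eta$.

## III. Known-Plaintext Attacks

### A. The Eavesdropper's Attack

One row of $Y$ has entropy at most $B=T\log(2nL+1)$. Define

$$\Psi=\sqrt{\log m\cdot\log\frac{2B}{\log m}}\,.$$

Our first result says that few plaintext matrices can be told apart by their ciphertexts.

**Proposition 1 (Representative plaintexts).** *Fix $c>0$ and assume $B\le m\le n$. There is a map $X\mapsto\hat X$ of $\{-L,\dots,L\}^{n\times T}$ into itself whose values can be indexed by $2^{O_c(\Psi)}$ bits, such that for every $X$*

$$d_{\rm TV}\big(A^{(1)}X,\;A^{(1)}\hat X\big)\le m^{-c}.$$

Eve's ciphertexts can thus be simulated from a short summary of the plaintexts. The proof cuts a random signed sum into blocks that each add little entropy. The effect of such a block is close to a low-dimensional space, however many terms the block contains.

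**Theorem 1 (Eve's capacity).** *Assume $B\le m\le n$.*

1. *$\mathcal C_{\rm Eve}\le2^{O(\Psi)}$.*
2. *For every $\gamma>0$ there is $c>0$ such that, if also $L\ge n^\gamma$ and $B\le m^c$, then $\mathcal C_{\rm Eve}\ge2^{c\Psi}$.*

In particular, if $n\le m^{O(1)}$, $L=m^{\Theta(1)}$ and $T$ is at most a sufficiently small power of $m$, then

$$\mathcal C_{\rm Eve}=2^{\Theta(\sqrt{\log m\,\log 2T})}.$$

In this regime $m^{o(1)}$ known pairs leave the leakage at $m^{o(1)}$ bits. For comparison, a Gaussian matrix reveals at most $X^\top X$, which has $O(T^2\log(nL))$ bits. For fixed $T$, the antipodal leakage exceeds every power of this quantity.

### B. The Class-Upgrade Attack

Steve's ciphertexts can also be simulated. He needs a short summary together with a bounded number of Gaussian channels.

**Proposition 2 (Reduction to Gaussian channels).** *Fix $T$, $\eta$, an integer $r\ge1$, and reals $0<\lambda'<r/2$ and $0<\sigma^2<1-\rho^2$. Assume $m\le n\le m^{O(1)}$ and $L\le m^{\lambda'}$. For some constant $c>0$, one can assign to every $X$ a string $U$ of at most $m^{1-c}$ bits and a matrix $Q$ with at most $r$ orthonormal columns in $\mathbb R^n$, so that the following holds.*

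*A single randomised simulator, given only $X'$, $U$, $A^{(0)}$ and*

$$\Omega=\rho A^{(0)}Q+\sigma N,$$

*where $N$ has independent standard Gaussian entries, outputs a matrix $\hat Y$. For every $X$ and $A^{(0)}$, the rows of $\hat Y$ are independent, and each is within total variation $m^{-c}$ of the corresponding row of $Y$.*

When $T=r=1$, the matrix $Q$ is obtained by setting at most $m^{1-c}$ entries of $x$ to zero and normalising. It is empty if nothing remains. In general, the further columns describe lower-order digits of the plaintext that can be separated in the ciphertext.

**Theorem 2 (Steve's capacity).** *Fix $T\ge1$ and $\eta\in(0,1/2)$. Let $m\to\infty$ with $m\le n\le m^{O(1)}$ and $\log L/\log m\to\lambda\in[0,\infty)$. Then*

$$\mathcal C_{\rm Steve}\le\big(\lfloor1+2\lambda\rfloor+o(1)\big)\,\mathcal G .$$

*Equality holds if $L\to\infty$ and $2\lambda$ is not a positive integer.*

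The leading term does not depend on $T$. In this sense the ineffectiveness of class-upgrade KPAs suggested in [1] holds against every algorithm. The Gaussian description of the sign flips, however, is not a valid worst-case model for $\lambda>1/2$.

## IV. Extremal Examples

Both lower bounds use linearity. If $x=\sum_iM^ix^{(i)}$, then $A^{(1)}x=\sum_iM^iA^{(1)}x^{(i)}$. When all measurements of the *digit vectors* $x^{(i)}$ are smaller than $M/2$ in magnitude, the attacker reads them from the balanced base-$M$ expansion of the ciphertext.

### A. A Source That Leaks to Eve

Take an odd $d$ and index $w=h^d$ coordinates by $e\in\{1,\dots,h\}^d$. All other coordinates are zero. The secret is a uniform vector $s\in\{0,1\}^w$. There are also $dh$ fixed *address vectors*, the indicators of the sets $\{e:e_i=k\}$.

If $T\ge2$, pack the address vectors as digits of the known plaintexts and put $x=s$. If $T=1$, pack them together with $s$ into $x$. In base $M=2w+1$, each row of $Y$ reveals

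$$S_0=\sum_e\epsilon_es_e,\qquad S_{i,k}=\sum_{e:\,e_i=k}\epsilon_e ,$$

where the $\epsilon_e$ are independent uniform signs. By multilinearity and independence, their joint cumulants satisfy

$$\operatorname{cum}(S_0,S_{1,e_1},\dots,S_{d,e_d})=\chi_{d+1}\,s_e. \tag{2}$$

Here $\chi_{d+1}$ is the cumulant of order $d+1$ of a sign. It equals $\tanh^{(d)}(0)$, which is nonzero for odd $d$. Thus $dh$ addresses expose $h^d$ secret bits, provided that Eve has enough rows to estimate these cumulants.

### B. A Source That Upgrades Steve

Take $r$ independent digit vectors, each supported on $O(m)$ coordinates and with bounded, approximately Gaussian entries. Their measurements are of order $\sqrt m$, so a base $M=m^{1/2+o(1)}$ separates them. Steve then observes $r$ noisy channels.

The plaintext entries have size $m^{(r-1)/2+o(1)}$. Hence $r=\lfloor1+2\lambda\rfloor$ digits fit when $2\lambda$ is not a positive integer. Proposition 2 shows that no other arithmetic structure does better.

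## V. Conclusion

For truly random antipodal matrices and polynomially large digital plaintexts, we have determined Eve's worst-case leakage up to the constant in its exponent. For a fixed number of matrix uses, we have determined Steve's to first order, except at the points where it jumps.

The results are asymptotic, and they do not address cryptanalysis of a pseudo-random matrix generator. The extremal sources are constructed for the purpose, and natural signals may leak less. The constant in Theorem 1, the transition at positive integer $2\lambda$, and Theorem 2 for growing $T$ remain open.

## Appendix A: Proofs on the Eavesdropper's Attack

We work in $\ell_1(\mathbb Z^T)$. Let $\tau_v$ be translation by $v$, and let $\Delta_v=\tau_v-1$. A *list* $C$ is a sequence of at most $n$ vectors in $\{-L,\dots,L\}^T$. Write $\nu_C$ for the law of $\sum_l\epsilon_lC_l$ with independent uniform signs. Its entropy is at most $B$. For fixed $X$, the rows of $Y$ are independent with law $\nu_X$.

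Given the constant $c$ of Proposition 1, set

$$
u=\lceil\Psi\rceil,\quad K=2^u,\quad \varepsilon=m^{-c-10},\quad
d=\Big\lceil\frac{\log(1/\varepsilon)}u\Big\rceil,\quad p=\Big\lceil\frac{6B}u\Big\rceil,
$$

$$
\delta=\frac1{4K^2dp},\quad j=\lceil\log(d/\varepsilon)\rceil,\quad
\vartheta=\Big(\frac{\delta}{42j}\Big)^2,\quad D=\binom{2p+d}{d}.
$$

Since $\log m\le B\le m$, we have $K\le2m$, $p\le7B$, $d\ge2$ and $d,j=O(\log m)$. Also $B=2^{O(\Psi)}$. Finally, $d=O(\log m/\Psi)$ and $p/d\le B/\log m$, so $D=2^{O(\Psi)}$.

A *state* consists of $d$ lists, with laws $\mu_1,\dots,\mu_d$. For a given state put $\mu=\mu_1*\cdots*\mu_d$ and $\|v\|_{(i)}=\|\Delta_v\mu_i\|_1$. Each $\|\cdot\|_{(i)}$ is symmetric and subadditive. The common *almost-periods* form the set

$$\mathcal P=\{v\in\mathbb Z^T:\ \|v\|_\infty\le2nL,\ \ \|v\|_{(i)}\le\delta\text{ for all }i\}.$$

**Lemma 1.** *There is a subspace $\mathcal U\subset\ell_1(\mathbb Z^T)$ of dimension at most $D$ such that $\tau_v\mu$ is within $\varepsilon$ of $\mathcal U$ for every $v\in\mathcal P$.*

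*Proof.* For $h_1,\dots,h_k\in\mathcal P$ we claim that

$$
\Big\|\tau_{h_1+\dots+h_k}\mu-\sum_{|I|<d}\prod_{i\in I}\Delta_{h_i}\mu\Big\|_1\le(k\delta)^d, \tag{3}
$$

where $I$ ranges over subsets of $\{1,\dots,k\}$. Expand $\prod_i(1+\Delta_{h_i})$ and group the terms of degree at least $d$ by their first $d$ indices. Each group is a translation times a product of $d$ differences. Applying one difference to each $\mu_i$ bounds its contribution by $\delta^d$. There are at most $k^d$ groups, which proves (3).

Call $g_1,\dots,g_q$ *dissociated* if they satisfy no nontrivial integer relation with coefficients bounded by $K$. A dissociated family of $p$ elements of $\mathcal P$ would have $(K+1)^p\ge2^{6B}$ distinct combinations with coefficients in $\{0,\dots,K\}$. These lie in a box with at most

$$(4pKnL+1)^T\le(56n^3L+1)^T\le2^{5B}$$

points. A maximal dissociated family therefore has $q<p$. Let $\mathcal U$ be spanned by the products of fewer than $d$ operators $\Delta_{\pm g_i}$, applied to $\mu$. Its dimension is at most $D$.

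Let $v\in\mathcal P$. By maximality, $c_0v=\sum_ic_ig_i$ for integers with $1\le c_0\le K$ and $|c_i|\le K$. Consider the vector-valued polynomial

$$F(k)=\sum_{i<d}\binom ki\Delta_v^i\mu ,$$

which satisfies $F(1)=\tau_v\mu$. For $0\le k<d$, apply (3) twice to $kc_0v$: first as a sum of at most $Kd$ copies of $v$, then as a sum of at most $Kdp$ elements $\pm g_i$. This shows that $F(kc_0)$ is within $2(4K)^{-d}$ of $\mathcal U$.

Newton interpolation of $z\mapsto F(c_0z)$ at $z=1/c_0$ gives

$$F(1)=\sum_{k<d}\alpha_kF(kc_0),\qquad\sum_k|\alpha_k|\le2^d,$$

because $|\binom zi|\le1$ for $z\in[0,1]$. Hence $\tau_v\mu$ is within $2(2K)^{-d}\le\varepsilon$ of $\mathcal U$. ∎

Call a list $C$ *light* if $H(\mu_i*\nu_C)-H(\mu_i)\le\vartheta$ for every $i$. Convolution does not decrease entropy, so sublists of light lists are light.

**Lemma 2.** *In every state, the light lists can be divided into at most $2^B(5/\varepsilon)^D$ classes so that $\|\mu*\nu_C-\mu*\nu_{C'}\|_1\le6\varepsilon$ within each class.*

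*Proof.* Let $C$ be light, and let $W,W'$ be independent with law $\nu_C$. The entropy increment equals $\mathbb E\,\mathrm{KL}(\tau_W\mu_i\,\|\,\mu_i*\nu_C)$. Pinsker's inequality and the triangle inequality give

$$\mathbb E\|W-W'\|_{(i)}\le3\sqrt\vartheta .$$

Write $W-W'=\sum_l(\epsilon_l-\epsilon'_l)C_l$ and put $\alpha=6\sqrt\vartheta$. The same estimate holds for every sublist, so every subsum has expected size at most $\alpha$. Applied to single terms, it shows that every summand has size at most $\alpha$.

Start at any index, and stop when the partial sum first exceeds $6\alpha$ in size. By Markov's inequality, the independent remainder has size at most $3\alpha$ with probability at least $2/3$. In that case the whole sum from the starting index exceeds $3\alpha$, an event of probability at most $1/3$. Hence a stop occurs with probability at most $1/2$.

Restart after each stop. Each completed segment has size at most $7\alpha$, so

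$$\mathbb P\big(\|W-W'\|_{(i)}>7\alpha j\big)\le2^{-j}\le\varepsilon/d .$$

Since $7\alpha j=\delta$, some value $w_0$ of $W'$ satisfies $\mathbb P(W-w_0\notin\mathcal P)\le\varepsilon$.

By Lemma 1, the measure $\tau_{-w_0}(\mu*\nu_C)=\mathbb E\,\tau_{W-w_0}\mu$ is within $2\varepsilon$ of the ball of radius $2$ in $\mathcal U$. This ball has an $\varepsilon$-net of at most $(5/\varepsilon)^D$ points. Classify $C$ by $w_0$ and a net point within $3\varepsilon$ of that measure. ∎

**Proof of Proposition 1.** For every state, fix the classes of Lemma 2. Start with $d$ empty lists and read the rows of $X$ in order.

In each round, let $C$ be the longest light prefix of the unread rows, possibly empty. If another row $z$ follows it, then for some $i$

$$H(\mu_i*\nu_C*\nu_z)-H(\mu_i)>\vartheta. \tag{4}$$

Record the class and length of $C$, together with $z$ and $i$. Let $C'$ be the lexicographically first light list of that class and length that satisfies (4) for the same $z,i$. Append $C'$ and $z$ to the $i$th list, and mark $C,z$ as read.

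If no row follows $C$, record its class and length. Append the first light list with these data to list $1$, and stop. The concatenation of the final lists is $\hat X$.

The records determine all successive states, and hence $\hat X$. Lengths are preserved, so $\sum_iH(\mu_i)\le dB$ throughout. By (4), the number of rounds is at most $J=1+dB/\vartheta=2^{O(\Psi)}$. Each record has $O(B+D\log(1/\varepsilon))=2^{O(\Psi)}$ bits.

Consider the law of the signed sum of all stored and unread rows. It starts at $\nu_X$, ends at $\nu_{\hat X}$, and moves by at most $6\varepsilon$ per round. Since $J=O(m^7\log^5m)\le m^8$, the total variation distance for $m$ independent rows is at most $3mJ\varepsilon\le m^{-c}$. ∎

**Proof of Theorem 1.** For part 1, take $c=2$ in Proposition 1. Given $X$, couple $Y$ to a ciphertext $\hat Y$ of $\hat X$ so that they differ with probability at most $m^{-2}$. Fano's inequality gives

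$$I(x;Y\mid X')\le I(X;Y)\le I(X;\hat Y)+H(Y\mid\hat Y)\le H(\hat X)+2 .$$

For part 2, use the source of Section IV-A. Put $h=\lceil2B/\log m\rceil$, and let $d$ now be the largest odd integer not exceeding $c_1\sqrt{\log m/\log h}$, where $c_1=c_1(\gamma)>0$ is small. If $B\le m^{c_1^2}$, this integer exists, and $w=h^d$ satisfies

$$\tfrac13c_1\Psi\le\log w\le c_1^2\log m,\qquad w^{2d+2}\le m^{4c_1^2}\le\sqrt m .$$

We check that the digits fit. We have $\log(2w+1)\le3d\log h\le\log L$, so each plaintext holds at least $\log L/(6d\log h)$ digit vectors. For both $T=1$ and $T\ge2$, it therefore suffices that

$$T\log L\ge12\,d^2h\log h .$$

The right side is at most $36c_1^2B$, and $B\le(1+3/\gamma)T\log L$. The inequality thus holds for small $c_1$.

The cumulants (2) are determined by at most $2^{d+1}w$ joint moments. Each moment is an integer, and is the mean of a variable bounded by $w^{d+1}$. By Hoeffding's inequality, rounding its empirical mean gives the exact value except with probability $2\exp(-\sqrt m/8)$. Eve therefore recovers $s$ with probability $1-o(1)$, and Fano's inequality gives $\mathcal C_{\rm Eve}\ge(1-o(1))w$. ∎

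## Appendix B: Reduction to Gaussian Channels

Constants here may depend on the fixed parameters of Proposition 2. Choose $\beta\in(\lambda'/r,1/2)$ and put

$$\kappa=m^{-\beta},\qquad R_0=\log m,\qquad R=\log^2m .$$

For an integer $n\times T$ matrix $Z$ and $\xi\in\mathbb R^T$, let $v(\xi)\in[-\frac12,\frac12)^n$ be the reduction of $Z\xi$ modulo $\mathbb Z^n$. Integrals are over the torus $\mathbb R^T/\mathbb Z^T$, and $\mathbf e(t)=\exp(2\pi it)$.

**Lemma 3 (Pruning).** *By setting a set $E$ of $O(m^{2\beta}\log^5m)$ rows of $X$ to zero, one obtains a matrix $Z$ such that, for all $\xi$,*

$$|v(\xi)|\le R\quad\Longrightarrow\quad\|v(\xi)\|_\infty\le\kappa. \tag{5}$$

*Proof.* Start with $Z=X$ and define

$$q(\zeta)=\sum_l\sin^2\pi\langle Z_l,\zeta\rangle,\qquad f=\exp\Big(-\frac q{\pi^2R^2}\Big),\qquad\Phi=\int f .$$

Always $\Phi\le1$. The region $\|\zeta\|_\infty\le1/(2TnL)$ shows that initially $\Phi\ge m^{-O(1)}$.

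Suppose (5) fails at $\xi$ in row $l$, and put $s(\zeta)=|\sin\pi\langle Z_l,\zeta\rangle|$. Then $s(\xi)\ge2\kappa$ and $q(\xi)\le\pi^2R^2$. The inequality

$$q(\zeta+\xi)+q(\zeta-\xi)\le2q(\zeta)+2q(\xi)$$

shows that $f(\zeta)\le e\,f(\zeta\pm\xi)$ for at least one sign. For both signs, $s(\xi)\le s(\zeta)+s(\zeta\pm\xi)$. Hence

$$s(\xi)^2f(\zeta)\le2(s^2f)(\zeta)+2e\,(s^2f)(\zeta+\xi)+2e\,(s^2f)(\zeta-\xi).$$

Integration gives $\int s^2f\ge4\kappa^2\Phi/13$. Setting row $l$ to zero therefore multiplies $\Phi$ by at least $1+4\kappa^2/(13\pi^2R^2)$. This can happen only $O(R^2\kappa^{-2}\log m)$ times. ∎

Write the pruned matrix as $Z=[Z'\mid z]$, and define

$$V=\operatorname{span}\{v(\xi):|v(\xi)|\le R_0\}.$$

We call these spanning vectors *short*. Taking $\xi$ near zero shows that $V$ contains the columns of $Z$. Let $V_0\subset V$ be spanned by the columns of $Z'$ and by all $v\in V$ such that $\|v\|_\infty\le1/4$ and $v\equiv Z'\xi'\pmod{\mathbb Z^n}$ for some $\xi'$. This is the part of $V$ explained by the known plaintexts.

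**Lemma 4 (Dimension and flatness).** *We have $\dim V\le T(r+1)$ and $\dim V-\dim V_0\le r$. Moreover,*

$$\|v\|_\infty\le\kappa|v|\qquad\text{for all }v\in V. \tag{6}$$

*Proof.* Put $K=\lfloor1/(8Tr\kappa)\rfloor$. Since $\beta r>\lambda'$, we have $(K+1)^r>8TL$.

Suppose that $Tr$ short vectors $v_i=v(\xi_i)$ are independent modulo the column space of $Z$. Divide the torus into $(8TL)^T$ equal cubes. By the pigeonhole principle there are integers $|c_i|\le K$, not all zero, with $\sum c_i\xi_i\equiv\zeta$ and $\|\zeta\|_\infty\le1/(8TL)$. The vectors $\sum c_iv_i$ and $Z\zeta$ are congruent modulo $\mathbb Z^n$, and both have sup norm at most $1/8$. They are therefore equal, a contradiction. This proves the first bound.

Suppose next that $r$ short vectors are independent modulo $V_0+\mathbb Rz$. Apply the same argument to the last coordinate of the $\xi_i$ only. It gives $\sum c_i\xi_i\equiv(\xi',\zeta)$ with $|\zeta|\le1/(8TL)$. The vector $\sum c_iv_i-\zeta z$ lies in $V$, is congruent to $Z'\xi'$, and has sup norm at most $1/4$. It thus lies in $V_0$, a contradiction. Hence $V_0+\mathbb Rz$ has codimension at most $r-1$ in $V$.

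For (6), take a basis $v_1,\dots,v_k$ of short vectors, and let $v=\sum t_iv_i$ have length $R/2$. Follow the points $\sum\lfloor tt_i\rfloor v_i$ from $t=0$ to $t=1$, in steps that change each coefficient by at most one. All these points have length at most $R/2+kR_0\le R$.

If one point has sup norm at most $\kappa$, the next has sup norm at most $(k+1)\kappa<1/2$. It is then of the form $v(\xi)$, and (5) improves its bound to $\kappa$. By induction this holds at $t=1$, so $\|v\|_\infty\le(k+1)\kappa\le\kappa R/2$. Homogeneity gives (6). ∎

The case $Z=0$ needs only the rows in $E$, so assume $V\ne\{0\}$. The space $V$ is spanned by integer vectors, namely the columns of $Z$ and the vectors $Z\xi-v(\xi)$ with $v(\xi)$ short. Let $P$ be the orthogonal projection onto $V$. Then $\Lambda=P\mathbb Z^n$ is a lattice in $V$, with dual $V\cap\mathbb Z^n$.

Let $g_t$ be the centred Gaussian density on $V$ with covariance $tI$. For $\theta\in\mathbb R^n$ and $s\in\mathbb Z^T$, define

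$$k_t(\theta,s)=\det\Lambda\sum_{w\in\Lambda:\ Z^\top w=s}g_t(w-P\theta),\qquad M_t=k_t(0,0).$$

Poisson summation gives

$$
\sum_sk_t(\theta,s)\,\mathbf e(\langle s,\xi\rangle)
=\sum_{v\in Z\xi+(V\cap\mathbb Z^n)}\mathbf e(\langle\theta,v\rangle)\exp(-2\pi^2t|v|^2). \tag{7}
$$

By (6), the points of $V\cap\mathbb Z^n$ are $1/\kappa$-separated, and the dimension is bounded. Setting $\xi=0$ therefore gives, for fixed $t>0$ and uniformly in $\theta$,

$$\sum_sk_t(\theta,s)=1+O(1/m). \tag{8}$$

Pairing $w$ with $-w$ in $\Lambda\cap\ker Z^\top$ gives, for every $b\in\mathbb Z^n$,

$$k_t(\theta,Z^\top b)\ge M_t\exp\big(-|P(b-\theta)|^2/2t\big). \tag{9}$$

Now fix a row $a$ of $A^{(0)}$, and write the corresponding row of $A^{(1)}$ as $2b-\mathbf 1$. The bits $b_l$ are independent, with mean vector $\theta=(\mathbf 1+\rho a)/2$ and common variance $t_0=(1-\rho^2)/4$. Let $p$ be the probability mass function of $S=Z^\top b$.

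**Lemma 5 (Local approximation).** *Uniformly in $X$ and $a$, we have $\sum_s|p(s)-k_{t_0}(\theta,s)|\le m^{-\Omega(1)}$.*

*Proof.* Write $M=M_{t_0}$ and $k(s)=k_{t_0}(\theta,s)$. The characteristic function of $S$ at $\xi$ is $\mathbb E\,\mathbf e(\langle b,v\rangle)$ with $v=v(\xi)$.

If $|v|\le R_0$, then (5) and Taylor expansion show that it equals

$$\mathbf e(\langle\theta,v\rangle)\exp(-2\pi^2t_0|v|^2)\,\big(1+O(\kappa R_0^2)\big).$$

Otherwise its modulus is at most $\exp(-8t_0R_0^2)$, since the squared modulus of its $l$th factor is $1-4t_0\sin^2\pi v_l$.

By (6), a term of (7) of length at most $R_0$ must be $v(\xi)$. Conversely, every short $v(\xi)$ occurs in (7). The absolute values of all terms in (7), summed and integrated over $\xi$, give $M$. The longer terms contribute at most $\exp(-\pi^2t_0R_0^2)M_{t_0/2}$.

The definition of $k_t$ gives $M_{t_0/2}\le2^{\dim V/2}M$. The region $\|\xi\|_\infty\le1/(2TnL)$ gives $M\ge m^{-O(1)}$. Fourier inversion therefore yields

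$$\sup_s|p(s)-k(s)|\le\delta M,\qquad\delta=C\kappa R_0^2,$$

for a constant $C$. Combining this with (9),

$$
\sum_s(p-k)_+=\mathbb E\Big(1-\frac{k(S)}{p(S)}\Big)_+
\le\mathbb E\min\Big\{1,\ \delta\exp\frac{|P(b-\theta)|^2}{2t_0}\Big\}.
$$

Hoeffding's inequality along an orthonormal basis of $V$ shows that $|P(b-\theta)|^2>t_0\ln(1/\delta)$ has probability $\delta^{\Omega(1)}$. Outside that event, the minimum is at most $\sqrt\delta$. Together with (8), this proves the lemma. ∎

**Proof of Proposition 2.** We first construct $U$. It contains $E$ and the rows of $X$ in $E$, which take $O(m^{2\beta}\log^6m)$ bits. With $X'$, this determines $Z'$.

The space $V_0$ is spanned by the columns of $Z'$ and boundedly many integer vectors, each within $1/4$ in sup norm of some $Z'\xi'$ with $\xi'\in[0,1)^{T-1}$. Each is recovered by rounding once $\xi'$ is known to precision $1/(8TL)$. Hence $O(\log m)$ further bits specify an integer basis $W_0$ of $V_0$.

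By Lemma 4, we can complete $W_0$ to an integer basis $W=[W_0\mid W_1]$ of $V$, where $W_1$ has at most $r$ columns. All entries can be taken to be at most $TL$ in magnitude. Add to $U$ the Gram matrix of $[W\mid Z\mid\mathbf 1]$ and the Hermite normal form of the lattice $W^\top\mathbb Z^n$. This lattice has full rank, bounded dimension and determinant $m^{O(1)}$, so these data take $O(\log m)$ bits.

Let $[Q_0\mid Q]$ be the Gram–Schmidt orthonormalisation of $W$. The simulator knows $Q_0$. Although it does not know $Q$, the recorded data give the coordinates of $\Lambda$, $Z$ and $P\mathbf 1$ in this orthonormal basis. It can therefore evaluate $k_t$ in these coordinates.

For each row $a$ of $A^{(0)}$, the simulator forms the coordinates of

$$\Theta=P\theta+\tfrac\sigma2\,g,$$

where $g$ is standard Gaussian on $V$. It generates the $Q_0$-coordinates itself, and obtains the $Q$-coordinates from the corresponding row of $\Omega$. It then draws $\hat S$ with probabilities proportional to $k_{t_1}(\Theta,\cdot)$, where $t_1=t_0-\sigma^2/4>0$.

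Gaussian convolution gives $\mathbb E\,k_{t_1}(\Theta,s)=k_{t_0}(\theta,s)$. By (8) and Lemma 5, the law of $\hat S$ is within $m^{-\Omega(1)}$ of $p$. The simulator outputs $2\hat S-Z^\top\mathbf 1$ plus the contribution of the rows in $E$. That contribution is independent of $S$ given $a$, and is simulated exactly by drawing fresh flips. ∎

## Appendix C: Proofs on the Class-Upgrade Attack

**Proof of Theorem 2.** Put $r=\lfloor1+2\lambda\rfloor$ and $A=A^{(0)}$.

*Upper bound.* Since $\lambda<r/2$, Proposition 2 applies. Couple $Y$ and $\hat Y$ row by row. Fano's inequality gives

$$H(Y\mid\hat Y)=O(m^{1-c}\log m)=o(m).$$

Since also $H(U)=o(m)$, data processing yields

$$I(x;Y\mid X',A)\le I(x;\Omega\mid X',U,A)+o(m).$$

Condition on $X'$ and $U$. The matrix $Q$ remains independent of $A$. A column $q$ of $Q$ has second-moment matrix $\Sigma=\mathbb E\,qq^\top$ of trace one. By subadditivity of entropy and the Gaussian maximum-entropy bound, this column contributes at most

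$$\tfrac12\,\mathbb E\log\det\big(I+\rho^2\sigma^{-2}A\Sigma A^\top\big).$$

This function of $\Sigma$ is concave and invariant under signed permutations of the coordinates. Averaging over them shows that it is largest at $\Sigma=I/n$. Hence

$$\mathcal C_{\rm Steve}\le r\,\mathcal G+\frac{rm}2\log\frac{1-\rho^2}{\sigma^2}+o(m).$$

Let $m\to\infty$ and then $\sigma^2\to1-\rho^2$.

*Lower bound.* Fix a large integer $C$ and put $w=\min(n,Cm)$. By rounding and truncating a wide Gaussian, choose a bounded symmetric integer variable whose variance is $s^2\ge C^2$ and whose entropy is at least $\frac12\log(2\pi es^2)-C^{-2}$.

Let $x^{(0)},\dots,x^{(r-1)}$ have independent entries with this law on the first $w$ coordinates, and zeros elsewhere. Set

$$X'=0,\qquad x=\sum_{i<r}M^ix^{(i)},\qquad M=2\lceil\sqrt m\log m\rceil+1 .$$

This source is admissible for large $m$. For $r=1$ we use $L\to\infty$, and for $r\ge2$ we use $(r-1)/2<\lambda$.

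Put $y^{(i)}=A^{(1)}x^{(i)}$. By Hoeffding's inequality, all their entries are smaller than $M/2$ in magnitude except with probability $m^{-\omega(1)}$. The ciphertext then determines every $y^{(i)}$. Fano's inequality and the independence of the digit vectors give

$$I(x;Y\mid A)\ge\sum_{i<r}I(x^{(i)};y^{(i)}\mid A)-o(1).$$

Let $A_w$ denote the first $w$ columns of $A$. Given $A$, we have $y^{(i)}=\rho A_wx^{(i)}+\varepsilon^{(i)}$, where $\varepsilon^{(i)}$ is uncorrelated with $x^{(i)}$ and has covariance $(1-\rho^2)ws^2I$. The best linear estimator of $x^{(i)}$ thus has error covariance

$$\Gamma=s^2\Big(I+\frac{\mathsf{snr}}wA_w^\top A_w\Big)^{-1}.$$

Add independent uniform noise on $[-\frac12,\frac12)$ to each of the $w$ coordinates. This turns discrete entropy into an equal differential entropy, and the maximum-entropy bound gives

$$H(x^{(i)}\mid y^{(i)},A)\le\tfrac12\,\mathbb E\log\det\big(2\pi e(\Gamma+I/12)\big).$$

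Moreover, $\log\det(\Gamma+I/12)\le\log\det\Gamma+O(\operatorname{tr}\Gamma^{-1})$, and $\operatorname{tr}\Gamma^{-1}=(w+m\,\mathsf{snr})/s^2=O(m/C)$. Subtracting from $H(x^{(i)})$ gives

$$I(x^{(i)};y^{(i)}\mid A)\ge\mathcal G(m,w)-O(m/C).$$

It remains to compare $\mathcal G(m,w)$ with $\mathcal G(m,n)$ when $w=Cm<n$. The matrix $A_wA_w^\top/w-I$ has trace zero and expected squared Frobenius norm at most $m/C$. The function $\log(1+\mathsf{snr}\,t)$ has bounded second derivative for $t\ge0$, so

$$\mathcal G(m,w)\ge\tfrac m2\log(1+\mathsf{snr})-O(m/C)\ge\mathcal G(m,n)-O(m/C).$$

Thus $\mathcal C_{\rm Steve}\ge r\,\mathcal G-O(m/C)-o(1)$. Let $m\to\infty$ and then $C\to\infty$. ∎

## References

[1] V. Cambareri, M. Mangia, F. Pareschi, R. Rovatti and G. Setti, "On known-plaintext attacks to a compressed sensing-based encryption: a quantitative analysis," *IEEE Trans. Inf. Forensics Security*, 2015; arXiv:1311.1363.

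[2] V. Cambareri, M. Mangia, F. Pareschi, R. Rovatti and G. Setti, "Low-complexity multiclass encryption by compressed sensing," *IEEE Trans. Signal Process.*, 2015; arXiv:1307.3360.

[3] Y. Rachlin and D. Baron, "The secrecy of compressed sensing measurements," *Proc. Allerton Conf.*, 2008.

[4] T. Bianchi, V. Bioglio and E. Magli, "Analysis of one-time random projections for privacy preserving compressed sensing," *IEEE Trans. Inf. Forensics Security*, 2016.

[5] N. Y. Yu, "Indistinguishability and energy sensitivity of asymptotically Gaussian compressed encryption," arXiv:1709.05744.

[6] J. T. Parker, V. Cevher and P. Schniter, "Compressive sensing under matrix uncertainties: an approximate message passing approach," *Proc. Asilomar Conf.*, 2011.

[7] F. Krzakala, M. Mézard and L. Zdeborová, "Compressed sensing under matrix uncertainty: optimum thresholds and robust approximate message passing," arXiv:1301.0901.

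[8] I. Diakonikolas, D. M. Kane and A. Stewart, "Optimal learning via the Fourier transform for sums of independent integer random variables," arXiv:1505.00662.

[9] A. De, P. M. Long and R. A. Servedio, "Learning sums of independent random variables with sparse collective support," arXiv:1807.07013.

[10] T. Tao and V. Vu, "Inverse Littlewood–Offord theorems and the condition number of random discrete matrices," *Ann. of Math.*, 2009.

[11] H. Nguyen and V. Vu, "Optimal inverse Littlewood–Offord theorems," *Adv. Math.*, 2011.

[12] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, 1977.

[13] S. Khanna, A. Putterman and M. Sudan, "Code sparsification and its applications," *Proc. SODA*, 2024.

[14] E. Croot and O. Sisask, "A probabilistic technique for finding almost-periods of convolutions," *Geom. Funct. Anal.*, 2010.

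[15] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, 1974.

[16] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, 1993.

[17] C. Peikert, "An efficient and parallel Gaussian sampler for lattices," *Proc. CRYPTO*, 2010.

[18] E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, 1999.

[19] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, 1994.
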